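# Exact Minimax Regret for Programmatic Reinforcement Learning with Tree Policies and Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a learner can compete with the best short program when it must return a short program itself. The PROPEL algorithm of Verma, Le, Yue and Chaudhuri has a regret guarantee when both the cost and the program class are convex, but the classes it is run on, such as regression trees, are not convex. We keep the cost convex and determine what is achievable for trees. Suppose the comparator has $s$ leaves and norm at most $R$, there are $n\gg\log s$ Boolean sensors, and the learner returns a tree with at most $s^a$ leaves, $a\ge1$, after $N\to\infty$ value and gradient queries, where $\ln N=s^{o(1)}$. For $G$-Lipschitz convex costs and worst-case sensor distributions, the minimax regret converges, as $s\to\infty$, to exactly
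$$\frac{GR}{1+\sqrt{\lfloor a\rfloor}}.$$
For $L$-smooth, $\mu$-strongly convex costs the limit is $\frac12(L/\lfloor a\rfloor-\mu)_+R^2$, so regret vanishes exactly when $a\ge\lceil L/\mu\rceil$. The lower bounds allow unlimited computation. The upper bounds access the program class only through projections. We also quantify the benefit of larger query budgets, and prove a description-length lower bound that holds for every output language.

## 1 Introduction

Programmatic reinforcement learning seeks policies that are short enough to read and verify [1, 2, 3]. The PROPEL meta-algorithm [1] alternates gradient steps in an unconstrained policy space with projections onto a program class $\Pi$, implemented by imitation learning. Its expected regret after $T$ rounds is $O(\sigma\sqrt{1/T+\epsilon}+\beta)$, where $\sigma^2$ and $\beta$ bound the variance and bias of the gradients and $\epsilon$ bounds the projection error.

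This guarantee assumes that the cost $J$ and the class $\Pi$ are both convex. Trees with a bounded number of leaves, one of the two classes in the experiments of [1], do not form a convex set. A footnote in [1] proposes convexifying $\Pi$ by mixing programs, but does not bound the size of the mixture. Since size is the reason for using programs, we ask how much of the guarantee survives when the size of the output is limited.

Our contributions are as follows.

- **The exact limit for trees.** For Lipschitz convex costs and $\exp(s^{o(1)})$ queries, a learner restricted to $s^{1.99}$ leaves has worst-case regret at least $GR/2-o(1)$ against $s$-leaf trees. This holds even when an $s$-leaf tree is optimal among all sensor policies. For comparison, the zero policy has regret at most $GR$. Limiting regret $\delta GR$, for $\delta\le1/2$, is attainable with $s^a$ leaves if and only if $\lfloor a\rfloor\ge(1/\delta-1)^2$. We also find the exact limit for smooth costs.
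- **The trade-off with queries.** The regret is a staircase in the output size. With $N$ queries its $k$-th step begins at $s^k/(\ln N)^{k-1}$ leaves, up to a factor polynomial in the number of sensors.
- **A matching algorithm.** A lift-and-project method has an explicit guarantee for every class containing the zero policy, convex or not. For Lipschitz costs it tolerates noisy, biased gradients and inexact projections.
- **A bound for all languages.** For a simple class of $b$-bit programs and a restricted query budget, regret $\delta GR$ requires $\Theta(b/\delta^2)$ output bits, whatever the output language.

## 2 Problem Statement

A policy maps a sensor reading $z\in\{-1,1\}^n$ to a real action. Readings follow a known distribution $d$ of full support. The policy space is $\mathcal H=L^2(d)$, so $\|\pi-h\|^2$ is the usual imitation loss. We consider two classes of costs $J:\mathcal H\to\mathbb R$:

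- $\mathcal J_{\rm lip}$ consists of the convex $G$-Lipschitz functions.
- $\mathcal J_{\rm sm}$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $0\le\mu\le L$ and $L>0$.

**Programmatic Policy Class.** Let $\mathcal T_s$ be the set of regression trees with at most $s$ leaves. Each internal node tests one sensor and each leaf holds a real action. We may assume that no path repeats a test. Any pointwise function of $k$ trees in $\mathcal T_s$ lies in $\mathcal T_{s^k}$, by running the trees one after another.

**Learners and Regret.** A learner makes at most $N$ adaptive queries $h\in\mathcal H$. Each returns $J(h)$ and the least-norm subgradient at $h$. The learner then outputs $\hat\pi\in\mathcal T_S$. It may be randomized, and its computation, including program synthesis, is free. The minimax regret is
$$V(\mathcal J)=\sup_d\ \inf_{\text{learner}}\ \sup_{J\in\mathcal J}\Big[\mathbb E J(\hat\pi)-\min_{\pi\in\mathcal T_s,\ \|\pi\|\le R}J(\pi)\Big].$$
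Lower bounds on $V$ also apply to the average cost of the iterates, the criterion in [1], because a learner can output a random iterate.

**Example.** Every such $J$ is the discounted cost of sensor policies in an MDP. Draw readings independently from $d$. Let the state also hold a table, unseen by the policy, with the latest action taken at each reading. At the first time $t_*$ that the table is full, charge $J(\text{table})/\mathbb E[\gamma^{t_*}]$ and stop, where $\gamma$ is the discount factor.

The cost of a policy $h$ is then exactly $J(h)$. Every policy sees the distribution $d$, so imitation suffers no distribution shift. One query simulates one episode, so our lower bounds also apply to learners that use $N$ episodes. By Jensen's inequality, a stochastic mixture of $k$ trees from $\mathcal T_s$ costs at least as much as its mean, which lies in $\mathcal T_{s^k}$. The bounds therefore cover $k$-component versions of the mixtures proposed in [1].

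## 3 Learning Algorithm

Let $\Pi\subseteq\mathcal H$ be any class containing $0$. We access it through an operator $\mathrm{Project}(y)\in\Pi$ satisfying
$$\|\mathrm{Project}(y)-y\|\le\operatorname{dist}(y,\Pi)+\epsilon .$$
A gradient estimate has conditional variance at most $\sigma^2$, and its conditional mean is within $\beta$ of a subgradient. Write $\mathrm{clip}_r$ for projection onto the ball of radius $r$ about $0$.

**Algorithm 1 (Lipschitz costs).** The inputs are integers $k,T\ge1$.

1. Set $h_1=w_1=0$, $\ \lambda=\dfrac{G}{R(1+\sqrt k)}$, $\ \eta=\dfrac{R}{(2G+\sigma+\beta)\sqrt T}$ and $\eta'=\dfrac{\lambda}{3\sqrt T}$.
2. For $t=1,\dots,T$, obtain a gradient estimate $\hat g_t$ at $h_t$ and set
$$p_t=\mathrm{Project}(-w_t/\lambda),$$
$$h_{t+1}=\mathrm{clip}_R\big(h_t-\eta(\hat g_t-w_t)\big),\qquad w_{t+1}=\mathrm{clip}_G\big(w_t+\eta'(p_t-h_t)\big).$$
3. Draw $i_1,\dots,i_k$ independently and uniformly from $[T]$. Return $\hat\pi=(p_{i_1}+\dots+p_{i_k})/(k+\sqrt k)$.

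Unlike PROPEL, this method never resets the unconstrained policy $h_t$ to a program. The synthesizer imitates the accumulated discrepancy between the two.

**Algorithm 2 (smooth costs).** The inputs are again $k,T\ge1$.

1. Set $x_0=0$, $\ \lambda=\max\{\mu,L/k\}$, $\ \lambda_t=\lambda+4L/t$ and $\Phi=J-\frac\mu2\|\cdot\|^2$.
2. For $t=1,\dots,T$, set $p_t=\mathrm{Project}(-\nabla\Phi(x_{t-1})/\lambda_t)$ and $x_t=(p_1+\dots+p_t)/t$.
3. Draw $i_1,\dots,i_k$ as above. Return $\hat\pi=(p_{i_1}+\dots+p_{i_k})/k$.

## 4 Theoretical Analysis

We first bound the regret of these algorithms. We then show that they are optimal for trees, and finally consider other languages. All proofs are in Appendix A. Throughout, $k,G,R,L,\mu$ are fixed.

### 4.1 Regret without a Convex Program Class

**Theorem 4.1 (Regret of $k$ combined programs).** *Let $0\in\Pi$, and let $\pi\in\Pi$ have $\|\pi\|\le R$.*

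*(a) If $J\in\mathcal J_{\rm lip}$ and $\epsilon\le R$, Algorithm 1 satisfies*
$$\mathbb EJ(\hat\pi)-J(\pi)\le\frac{GR}{1+\sqrt k}+\frac{R(8G\sqrt k+\sigma+\beta)}{\sqrt T}+2\beta R+2G\epsilon .$$

*(b) If $J\in\mathcal J_{\rm sm}$ and gradients and projections are exact, Algorithm 2 satisfies*
$$\mathbb EJ(\hat\pi)-J(\pi)\le\frac{R^2}2\Big(\frac Lk-\mu\Big)_++\frac{2LR^2(1+\ln T)}T .$$

The first term in each bound does not decrease with $T$. The next theorem shows that it is unavoidable, including its constant.

### 4.2 The Minimax Regret for Tree Policies

**Theorem 4.2 (Exact minimax regret).** *Let $s\to\infty$, and let $n,N,S$ depend on $s$, with $n/\log s\to\infty$ and $N\to\infty$. Put $S_j=s^j/(\ln N)^{j-1}$. If, for an integer $k\ge1$,*
$$\min\{s^k,\ (12n^2)^kS_k\}\le S\qquad\text{and}\qquad S=o(S_{k+1}),$$
*then*
$$V(\mathcal J_{\rm lip})\to\frac{GR}{1+\sqrt k},\qquad V(\mathcal J_{\rm sm})\to\frac{R^2}2\Big(\frac Lk-\mu\Big)_+ .$$
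*The Lipschitz lower bound holds even for costs whose minimum over $\mathcal H$ is attained by a tree in $\mathcal T_s$ with actions $\pm R$.*

To read the theorem, take $S=\lfloor s^a\rfloor$ with $a\ge1$ fixed.

If $\ln N=s^{o(1)}$, then $k=\lfloor a\rfloor$. Allowing $s^{1.99}$ leaves in place of $s$ gains nothing in the limit. For strongly convex costs, regret vanishes exactly when $a\ge\lceil L/\mu\rceil$. Any condition number above $1$ thus forces $a\ge2$.

If $n=s^{o(1)}$ and $\ln N=s^{\alpha+o(1)}$ with $0<\alpha<1$, then
$$k=\Big\lfloor\frac{a-\alpha}{1-\alpha}\Big\rfloor$$
whenever the fraction is not an integer. A learner confined to $S=s$, as PROPEL is when run on $\mathcal T_s$, has worst-case Lipschitz regret at least $GR/2-o(1)$ for every budget $N=e^{o(s)}$.

The lower bound has two ingredients. First, a convex cost can hide a good tree so that queries reveal only the mean $f$ of many candidate trees. Second, $f$ can be chosen so that a tree with $o(S_{k+1})$ leaves learns essentially no more about $f(z)$ than $k$ coin tosses reveal about the coin's bias. The constant $1/(1+\sqrt k)$ is the minimax root-mean-square error of that estimation problem.

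### 4.3 Changing the Output Language

A sum of $k$ trees is shorter than the single tree that computes it, and one might hope that another language compresses it further. We model a language with a length limit as an arbitrary finite set $\mathcal L\subset\mathcal H$, fixed before the cost is chosen.

Take $A+n$ independent uniform sensors. Let $\Pi_\oplus$ contain $0$ and all programs that branch on the first $A$ sensors and, in each branch, return $R$ times the product of a subset of the other $n$ sensors. Such a program takes $b=2^An$ bits to specify.

**Theorem 4.3 (Every output language).** *Let $n,N\to\infty$ with $\ln N=o(2^A)$, and let $\log_2|\mathcal L|\le(k+o(1))b$. Every $N$-query learner with outputs in $\mathcal L$ has worst-case expected regret against $\Pi_\oplus$ at least*
$$\frac{GR}{2\sqrt k}-o(1)\ \text{ over }\mathcal J_{\rm lip},\qquad \frac{R^2}2\Big(\frac Lk-\mu\Big)_+-o(1)\ \text{ over }\mathcal J_{\rm sm}.$$

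On $\Pi_\oplus$, each of our algorithms has at most $(2^b+1)^k$ possible outputs. So the smooth bound is exact. The Lipschitz bound is exact for $k=1$ and tight within a factor of two for all $k$.

## 5 Related Work

**Programmatic Reinforcement Learning.** The closest work is [1], which supplies the convex-cost model and the projection viewpoint. Our results do not contradict its theorem, which assumes a convex class. Vos and Verwer [4] show empirically that imitation can waste the capacity of a small tree. Shabadi et al. [5] prove succinctness results for gridworld programs. Krishnamurthy et al. [6] prove lower bounds for agnostic policy learning in MDPs, without a convexity assumption. We know of no earlier minimax characterization in terms of the size of the output tree.

**Sparse Convex Optimization.** Relaxing sparsity by a factor $O(L/\mu)$ suffices to compete with the best sparse vector [7, 8]. Liu and Barber [7] find the best factor among thresholding operators. Lin et al. [9] exclude sublinear powers of the restricted condition number in polynomial time, assuming a small-set expansion hypothesis. Jaggi [10] gives a $1/k$ lower bound against a dense comparator. Our lower bounds are unconditional, cover all query algorithms, and hold against a comparator that the learner is allowed to output.

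**Trees versus Ensembles.** Representing an ensemble exactly by one tree can require exponential growth [11, 12], and trees fit additive models poorly [13]. Lemma A.3 below gives a mean-square counterpart with a sharp constant.

**Sources of the Techniques.** Sampling $k$ terms from a mixture is Maurey's argument [14]. The divisor $k+\sqrt k$ and the Beta prior in our lower bound come from the minimax estimator of Hodges and Lehmann [15]. Penalizing a mixture by its second moment parallels Q-aggregation [16]. Algorithm 1 adapts the primal–dual splitting of Asgari and Neely [17], and Algorithm 2 is a variant of the Frank–Wolfe method (see [10]). Hiding a point by taking its convex hull with a ball is a device from oracle lower bounds in convex geometry [18].

## 6 Conclusion and Future Work

For convex black-box costs, we have determined the limiting regret of tree policies in terms of output size and query budget. Convexity of the program class cannot be dropped from the analysis of PROPEL. With $\exp(s^{o(1)})$ queries, the best replacement is to combine $k$ synthesized programs.

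These are worst-case results. The hard MDPs have long episodes and costs that couple all readings, so short horizons may permit better bounds. Our upper bounds count queries and projections, and do not address the running time of synthesis. The exact Lipschitz constant in Theorem 4.3 remains open for $k\ge2$.

## A Theoretical Analysis

### A.1 Preliminaries and Notations

We use three standard facts.

**(F1) Online gradient descent.** If $x_1=0$ and $x_{t+1}=\mathrm{clip}_r(x_t-\eta a_t)$, then for all $\|x\|\le r$,
$$\sum_t\langle a_t,x_t-x\rangle\le\frac{r^2}{2\eta}+\frac\eta2\sum_t\|a_t\|^2 .$$

**(F2) Hoeffding's inequality.** If $X$ is a sum of independent variables bounded in absolute value by $c_1,c_2,\dots$, then $\Pr[X-\mathbb EX\ge r]\le\exp\big(-r^2/(2\sum c_i^2)\big)$.

**(F3) Distance functions.** For a nonempty closed convex set $K$, the function $\operatorname{dist}(\cdot,K)$ is convex and $1$-Lipschitz, and $\frac12\operatorname{dist}(\cdot,K)^2$ is convex with $1$-Lipschitz gradient.

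We write $\operatorname{avg}$ for the average over $t\in[T]$, and put $\bar p=\operatorname{avg}p_t$, $\bar h=\operatorname{avg}h_t$ and $v^2=\operatorname{avg}\|p_t\|^2$.

In the lower bounds we take $G=R=1$. The general case follows by replacing $J$ with $GR\,J(\cdot/R)$ or $R^2J(\cdot/R)$. When $L/k\le\mu$, the smooth lower bound of $0$ follows from $J=\frac\mu2\|\cdot\|^2$.

### A.2 Regret of the Algorithms: Proof of Theorem 4.1

**Lipschitz costs.** Put $c=1/(1+\sqrt k)\le1/2$ and $y_t=-w_t/\lambda$. Then $\lambda=cG/R$ and $\|y_t\|\le R/c$. Since $0,\pi\in\Pi$,
$$\|p_t-y_t\|^2\le\|\pi-y_t\|^2+2\epsilon\|y_t\|+\epsilon^2 .$$
Expanding, multiplying by $\lambda/2$ and using $\epsilon\le R$ gives
$$\langle w_t,p_t-\pi\rangle\le\tfrac\lambda2\big(R^2-\|p_t\|^2\big)+2G\epsilon .\tag{1}$$

We have $\mathbb E\|\hat g_t-w_t\|^2\le(2G+\sigma+\beta)^2$ and $\|h_t-\pi\|\le2R$. The subgradient inequality and (F1) for the sequence $h_t$ give
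$$\mathbb E\operatorname{avg}\big[J(h_t)-J(\pi)-\langle w_t,h_t-\pi\rangle\big]\le\frac{R(2G+\sigma+\beta)}{\sqrt T}+2\beta R .\tag{2}$$

Next, $\|p_t\|\le2\|y_t\|+\epsilon$, so $\|p_t-h_t\|\le2R/c+2R\le3R/c$. Apply (F1) to the sequence $w_t$, comparing with the vector of norm $G$ in the direction $\bar p-\bar h$:
$$G\|\bar p-\bar h\|\le\operatorname{avg}\langle w_t,p_t-h_t\rangle+\frac{3GR}{c\sqrt T}.\tag{3}$$

Convexity and the Lipschitz property give $J(\bar p)\le\operatorname{avg}J(h_t)+G\|\bar p-\bar h\|$. Combining this with (1)–(3), and using $2+3/c\le8\sqrt k$,
$$\mathbb E\big[J(\bar p)+\tfrac\lambda2v^2\big]\le J(\pi)+\frac{cGR}2+\frac{R(8G\sqrt k+\sigma+\beta)}{\sqrt T}+2\beta R+2G\epsilon .\tag{4}$$

Now condition on $p_1,\dots,p_T$. The output has mean $(1-c)\bar p$ and variance $c^2(v^2-\|\bar p\|^2)$, because $k/(k+\sqrt k)^2=c^2$. Hence $\mathbb E\|\hat\pi-\bar p\|^2=c^2v^2$, and
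$$\mathbb EJ(\hat\pi)\le J(\bar p)+cGv\le J(\bar p)+\frac\lambda2v^2+\frac{cGR}2 .$$
Together with (4), this proves (a).

**Smooth costs.** The function $\Phi$ is convex and $L$-smooth. Let $g_t=\nabla\Phi(x_{t-1})$. Exact projection gives
$$\langle g_t,p_t-\pi\rangle\le\tfrac{\lambda_t}2\big(\|\pi\|^2-\|p_t\|^2\big).$$
Since $x_t-x_{t-1}=(p_t-x_{t-1})/t$, smoothness and then convexity give
$$\begin{aligned}t\Phi(x_t)&\le t\Phi(x_{t-1})+\langle g_t,p_t-x_{t-1}\rangle+\tfrac L{2t}\|p_t-x_{t-1}\|^2\\&\le(t-1)\Phi(x_{t-1})+\Phi(\pi)+\tfrac{\lambda_t}2\big(\|\pi\|^2-\|p_t\|^2\big)+\tfrac Lt\big(\|p_t\|^2+\|x_{t-1}\|^2\big).\end{aligned}$$
By Jensen's inequality,
$$\sum_t\frac{\|x_{t-1}\|^2}t\le\sum_{t\ge2}\frac1{t(t-1)}\sum_{i<t}\|p_i\|^2\le\sum_i\frac{\|p_i\|^2}i .$$
The last terms of the recursion thus sum to at most $2L\sum_t\|p_t\|^2/t$, which the term $4L/t$ in $\lambda_t$ cancels. Summing over $t$,
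$$\Phi(\bar p)+\frac\lambda2v^2\le J(\pi)+\Big(\frac{\lambda-\mu}2+\frac{2L(1+\ln T)}T\Big)R^2 .$$
Finally, $\hat\pi$ has mean $\bar p$, so
$$\mathbb EJ(\hat\pi)\le J(\bar p)+\frac L{2k}\big(v^2-\|\bar p\|^2\big)\le\Phi(\bar p)+\frac\lambda2v^2 .$$
Since $\lambda-\mu=(L/k-\mu)_+$, this proves (b). ∎

### A.3 Hiding a Program in a Convex Cost

Call the first $A$ sensors the *address* $u$, and put $B=2^A$. Suppose $u$ is uniform and independent of the remaining sensors $y$. For each address $u$, let $\phi_{u,1},\dots,\phi_{u,m}$ be $\pm1$-valued functions of $y$ with $\mathbb E[\phi_{u,i}\phi_{u,j}]=\rho_0\ge0$ for $i\ne j$. For $\theta\in[m]^B$ define
$$\pi_\theta(u,y)=\phi_{u,\theta_u}(y),\qquad f(u,y)=\frac1m\sum_i\phi_{u,i}(y).$$
Thus $f$ is the mean of $\pi_\theta$ over uniform $\theta$, and
$$\|\pi_\theta\|=1,\qquad\langle\pi_\theta,f\rangle=\|f\|^2=\rho:=\rho_0+\frac{1-\rho_0}m .$$
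For $0<r\le1$, let $K_0$ be the closed ball of radius $r$ about $f$, and let $K_\theta=\operatorname{conv}(K_0\cup\{\pi_\theta\})$.

**Lemma A.1.** *Fix $x\in\mathcal H$. With probability at least $1-e^{-r^2B/2}$ over uniform $\theta$, the functions $\operatorname{dist}(\cdot,K_\theta)$ and $\operatorname{dist}(\cdot,K_0)$ agree near $x$.*

*Proof.* If $x=f$, both vanish near $x$. Otherwise let $e_x=(x-f)/\|x-f\|$. The inner product $\langle e_x,\pi_\theta\rangle$ is a sum of independent terms, one per address. The term for $u$ is bounded by $\|e_x\mathbf 1_u\|/\sqrt B$, and the squares of these bounds sum to $1/B$. By (F2), with the stated probability,
$$\langle e_x,\pi_\theta-f\rangle<r .$$
This strict inequality persists for $x'$ near $x$. For such $x'$, the set $K_\theta$ lies in the halfspace $\{h:\langle e_{x'},h-f\rangle\le r\}$. Therefore
$$\operatorname{dist}(x',K_\theta)\ge(\|x'-f\|-r)_+=\operatorname{dist}(x',K_0).$$
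The reverse inequality holds because $K_0\subseteq K_\theta$. ∎

**Proposition A.2 (From correlation to regret).** *Let $\Gamma\ge0$, and suppose that every possible output $x$ of an $N$-query learner satisfies $\langle x,f\rangle\le\Gamma\|x\|$. Suppose $\delta:=(N+1)e^{-r^2B/2}\le1$.*

*(a) For some $\theta$ and some $J\in\mathcal J_{\rm lip}$ with $J\ge0=J(\pi_\theta)$,*
$$\mathbb EJ(\hat\pi)\ge(1-\delta)\Big(\sqrt{(\rho-\Gamma^2)_+}-r\Big).$$

*(b) For some $\theta$ and some $J\in\mathcal J_{\rm sm}$,*
$$\mathbb EJ(\hat\pi)-J(\pi_\theta)\ge\frac Lk-\frac\mu2-\frac L2\Big(\sqrt\rho+r+\frac\Gamma{k\rho}\Big)^2-\frac{5L\delta}\rho .$$

*Proof.* In each part we define costs $J_0$ and $J_\theta$ by the same formula, applied to $K_0$ and $K_\theta$. Fix the learner's random seed and run it on $J_0$. This determines at most $N$ queries and one output, none depending on $\theta$.

By Lemma A.1, with probability at least $1-\delta$, the costs $J_\theta$ and $J_0$ agree near all these points. On this event, induction on the queries shows that the run on $J_\theta$ is identical, and $J_\theta(\hat\pi)=J_0(\hat\pi)$. We bound the regret averaged over the seed and $\theta$. Some fixed $\theta$ then has at least that expected regret.

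(a) Take $J_\theta=\operatorname{dist}(\cdot,K_\theta)$. Every output satisfies
$$\|x-f\|^2\ge\|x\|^2-2\Gamma\|x\|+\rho\ge\rho-\Gamma^2 ,$$
and $J_0(x)\ge\|x-f\|-r$. Off the good event, we use $J_\theta\ge0$.

(b) Take
$$J_\theta(x)=\frac\mu2\|x\|^2+\frac{L-\mu}2\operatorname{dist}(x,K_\theta)^2-\frac L{k\rho}\langle f,x\rangle .$$
This lies in $\mathcal J_{\rm sm}$ by (F3), and $J_\theta(\pi_\theta)=\mu/2-L/k$.

If $K$ lies in the ball of radius $t$ about $0$, then $\operatorname{dist}(x,K)^2\ge\|x\|^2-2t\|x\|$. For $K_0$ we can take $t=\sqrt\rho+r$, so every output satisfies
$$J_0(x)\ge\frac L2\|x\|^2-L\Big(\sqrt\rho+r+\frac\Gamma{k\rho}\Big)\|x\|\ge-\frac L2\Big(\sqrt\rho+r+\frac\Gamma{k\rho}\Big)^2 .$$
For $K_\theta$ we can take $t=2$. With $\langle f,x\rangle\le\sqrt\rho\,\|x\|$, this gives
$$J_\theta\ge-\tfrac L2(2+\rho^{-1/2})^2\ge-5L/\rho$$
everywhere. Use the first bound on the good event and the second off it. ∎

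### A.4 A Mean Policy that Small Trees Cannot Imitate

Fix $\tau>0$ and integers $A,D\ge1$ and $m\ge k+1$ with $A+mD\le n$. After the address, mark $m$ disjoint blocks of $D$ sensors. Let $\chi_0$ be the product of the address sensors, and let $\chi_i$ be the product of the sensors in block $i$.

Draw $W\in(-1,1)$ with density proportional to $(1-w^2)^{\tau/2-1}$, so that $\mathbb EW^2=1/(\tau+1)$. Given $W$, draw $z$ with probability
$$2^{-n}\prod_{i=1}^m\big(1+W\chi_i(z)\big).$$
Let $d$ be the law of $z$. It has full support, and the address is uniform and independent of everything else. Given $W$, the parities $\chi_1,\dots,\chi_m$ are independent with mean $W$.

Apply Section A.3 with $\phi_{u,i}=\chi_0(u)\chi_i$. Then $\rho_0=1/(\tau+1)$ and $f=\chi_0\cdot\frac1m\sum_i\chi_i$. Each $\pi_\theta$ is a tree with $2^{A+D}$ leaves, which reads the address and then one block.

**Lemma A.3.** *Put*
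$$\nu=\frac k{(\tau+1)(\tau+k)},\qquad q=\frac{2^{k+1}S}{2^{A+(k+1)D}} .$$
*Every $x\in\mathcal T_S$ satisfies $\langle x,f\rangle\le\big(\sqrt{\nu+q}+m^{-1/2}\big)\|x\|$.*

*Proof.* We have $\mathbb E(f-\chi_0W)^2=\mathbb E(1-W^2)/m\le1/m$, and $x$ is constant on each leaf. By Cauchy–Schwarz, it suffices to prove
$$\sum_{\text{leaves }C}\Pr[C]\ \mathbb E[\chi_0W\mid C]^2\le\nu+q .\tag{5}$$

*The posterior at a node.* A node is an event $C$ that fixes some number $\ell$ of sensors. Let $I(C)$ be the set of blocks that it fixes completely. Summing over the free sensors,
$$\Pr[C\mid W]=2^{-\ell}\prod_{i\in I(C)}(1+W\chi_i).\tag{6}$$
The prior of $(1+W)/2$ is $\mathrm{Beta}(\tau/2,\tau/2)$. Its posterior is therefore also a Beta law, and
$$\mathbb E[W\mid C]=\frac{\sum_{i\in I(C)}\chi_i}{\tau+|I(C)|}.\tag{7}$$

*Leaves that do not fix the whole address.* Flipping a free address sensor changes the sign of $\chi_0$ and preserves both $C$ and the joint law. These leaves contribute $0$ to (5).

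*Leaves that fix the address and more than $k$ blocks.* Each is contained in an event fixing exactly the address and $k+1$ blocks. By (6), its probability is at most $2^{k+1}2^{-A-(k+1)D}$. Since $|W|\le1$, these leaves contribute at most $q$ in total.

*Leaves that fix the address and at most $k$ blocks.* Extend the whole tree arbitrarily until every path tests every sensor. Let $\xi_1,\xi_2,\dots$ be the block parities in the order in which the path completes them.

Condition on $W$ and on reaching a node whose test completes a block. By (6), that block's parity is $+1$ with probability $(1+W)/2$. So, although the order is adaptive, the $\xi_j$ are independent with mean $W$ given $W$. For $M=(\xi_1+\dots+\xi_k)/(\tau+k)$ we obtain
$$\mathbb EM^2=\frac{k+k(k-1)/(\tau+1)}{(\tau+k)^2}=\nu .$$

By (7), $M$ is the conditional mean of $W$ at the node reached just after the $k$-th block is completed. If an original leaf $C$ has $|I(C)|=k$, then $M=\mathbb E[W\mid C]$ on $C$. If $|I(C)|<k$, then $C$ is a disjoint union of such nodes, so $\mathbb E[M\mid C]=\mathbb E[W\mid C]$. In both cases $\chi_0$ is constant on $C$, and
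$$\mathbb E[\chi_0W\mid C]^2\le\mathbb E[M^2\mid C].$$
These leaves contribute at most $\nu$, which proves (5). ∎

### A.5 The Minimax Regret: Proof of Theorem 4.2

Put $\omega=S_{k+1}/S\to\infty$. For large $s$ we have $\ln N\ge1$, so the hypothesis gives $S\ge S_k$. It follows that $\ln N\le s/\omega$.

**Lower bound.** Let $B=2^A$ be the least power of two that is at least $\omega^{1/(2k)}\ln N$. Set
$$D=\lfloor\log_2(s/B)\rfloor,\qquad m=\lfloor n/\log_2s\rfloor-1,\qquad r=\Big(\frac{\ln N}B\Big)^{1/4}.$$
We have $B\le2\sqrt\omega\,\ln N=o(s)$, so $D\ge1$ eventually. Also $m\to\infty$, $A+mD\le n$ and $2^{A+D}\le s$. The construction of Section A.4 therefore applies, with every $\pi_\theta\in\mathcal T_s$.

Since $B/\ln N\to\infty$, we have $r\to0$ and $\delta=(N+1)e^{-\sqrt{B\ln N}/2}\to0$. Since $2^D\ge s/(2B)$,
$$q\le\frac{4^{k+1}SB^k}{s^{k+1}}\le\frac{4^{k+1}2^k}{\sqrt\omega}\to0 .$$
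For fixed $\tau$, Lemma A.3 thus lets us apply Proposition A.2 with $\rho\to1/(\tau+1)$ and $\Gamma^2\to\nu$.

For Lipschitz costs, choose $\tau=\sqrt k$. Then
$$\rho-\Gamma^2\to\frac\tau{(\tau+1)(\tau+k)}=\frac1{(1+\sqrt k)^2}.$$
Part (a) gives the claimed bound, with $\pi_\theta$ a global minimizer.

For smooth costs, $\Gamma/(k\rho)\to\sqrt{(\tau+1)/(k(\tau+k))}\le k^{-1/2}$. Part (b) gives
$$\liminf V(\mathcal J_{\rm sm})\ge\frac Lk-\frac\mu2-\frac L2\Big(\frac1{\sqrt{\tau+1}}+\frac1{\sqrt k}\Big)^2 .$$
This holds for every $\tau$, and the right side tends to $\frac12(L/k-\mu)$ as $\tau\to\infty$.

**Upper bound.** Every class used below is a finite union of subspaces, so exact projections exist. If $S\ge s^k$, apply Theorem 4.1 with $\Pi=\mathcal T_s$, $T=N$ and $\sigma=\beta=\epsilon=0$. The output lies in $\mathcal T_{s^k}$.

Otherwise $(12n^2)^kS_k\le S<s^k$, which forces $\ln N>12n^2$. We use the extra queries to guess the top of the comparator. Put $Q=\lfloor\ln N/(6n^2)\rfloor$, so that $\ln N/(12n^2)\le Q\le s$.

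Call a node of the comparator *heavy* if its subtree has more than $s/Q$ leaves. Heavy nodes are internal, and their ancestors are heavy. Each of the depths $0,\dots,n-1$ has fewer than $Q$ of them. They are therefore the internal nodes of a *top tree* with at most $Qn$ tests, and below each of its leaves the comparator has at most $s/Q$ leaves.

Listing nodes in preorder shows that the number of top trees with at most $Qn$ tests is at most
$$(n+1)^{2Qn+1}\le e^{3Qn^2}\le\sqrt N .$$
For each one, let $\Pi$ consist of all its extensions with at most $s/Q$ leaves below each top leaf. Run the appropriate algorithm on $\Pi$ with $T=\lfloor\sqrt N\rfloor-1$, and query the cost of its output. Return the cheapest output. This uses at most $N$ queries.

One of these classes contains the comparator, so Theorem 4.1 gives the claimed regret up to $o(1)$. Each output combines $k$ trees with a common top, so its number of leaves is at most
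$$(Qn+1)(s/Q)^k\le2n(12n^2)^{k-1}S_k\le S .\qquad∎$$

### A.6 Arbitrary Languages: Proof of Theorem 4.3

Fix an integer $m\ge2$ and a real $\zeta>0$, and put $B=2^A$. Independently for each address $u$, draw subsets $U_{u,1},\dots,U_{u,m}\subseteq[n]$ uniformly without replacement. Let $\phi_{u,i}$ be the product of the sensors in $U_{u,i}$. In the notation of Section A.3, $\rho_0=0$, $\rho=1/m$ and $\pi_\theta\in\Pi_\oplus$.

Fix $x\in\mathcal L$, and let $x_u$ be its restriction to address $u$. Call $(u,i)$ a *hit* if $U_{u,i}$ indexes one of the $n$ largest Fourier coefficients of $x_u$ in absolute value, with ties broken in a fixed order. Any $j$ specified pairs are all hits with probability at most $(n/2^n)^j$. By a union bound, the probability that some $x\in\mathcal L$ has more than $(k+\zeta)B$ hits is at most
$$2^{(k+o(1))Bn}\cdot2^{mB}\cdot(n/2^n)^{(k+\zeta)B}.$$
This is less than $1$ for large $n$. Fix subsets for which no $x\in\mathcal L$ has that many hits.

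For $x\in\mathcal L$,
$$\langle x,f\rangle=\frac1{Bm}\sum_{u,i}\widehat{x_u}(U_{u,i}),\qquad\sum_u\|x_u\|^2=B\|x\|^2 .$$
By Cauchy–Schwarz and Parseval's identity, the hits contribute at most $\sqrt{k+\zeta}\,\|x\|/m$. Every other coefficient has absolute value at most $\|x_u\|/\sqrt n$, so the remaining pairs contribute at most $\|x\|/\sqrt n$. Proposition A.2 therefore applies with
$$\Gamma=\frac{\sqrt{k+\zeta}}m+\frac1{\sqrt n},\qquad r=\Big(\frac{\ln N}B\Big)^{1/4},$$
and again $r,\delta\to0$.

For Lipschitz costs, take $m=2k$. Then $\rho-\Gamma^2\to(k-\zeta)/(4k^2)$, and letting $\zeta\to0$ gives the bound $1/(2\sqrt k)$.

For smooth costs, the limiting bound is
$$\frac Lk-\frac\mu2-\frac L2\Big(\frac1{\sqrt m}+\frac{\sqrt{k+\zeta}}k\Big)^2 .$$
Letting $m\to\infty$ and $\zeta\to0$ gives $\frac12(L/k-\mu)$. ∎
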